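# Offline Constrained Multi-Objective Reinforcement Learning without Policy Evaluation: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual methods for offline constrained multi-objective reinforcement learning (RL) use two subroutines: a solver for linear scalarizations, and an evaluator for the cost vector of each policy that the solver returns. We determine what can be achieved with the solver alone. If it reports scalar values and is $\delta$-accurate, then every convex constrained problem can be solved to Euclidean accuracy $O(\delta^{1/3})$. This holds in every model class and for any number of objectives. For a pessimistic solver with a suitably inflated penalty, $\delta$ can be replaced by the uncertainty of the optimal policy alone, whereas the usual amount of pessimism gives no guarantee. The exponent is optimal: even under full coverage, all scalarizations can be learnable at rate $N^{-1/2}$ while one constraint forces the rate $N^{-1/6}$, up to a logarithm. We also find the best accuracy attainable with polynomially many solver calls, and characterize the norms that admit a dimension-free reduction.

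## 1 Introduction

Decisions learned from logged data often have to balance several costs while keeping some of them within limits. Wu et al. (2021) model this task as an offline constrained multi-objective Markov decision process (CMOMDP). Their algorithm, PEDI, alternates between pessimistic planning for a linear preference and a dual update. They remark that another planner may be substituted, provided that it also gives a pessimistic estimate of the vector value of its policy.

This proviso is a substantial one. Online, a policy can be evaluated by running it. Offline, evaluation is a separate statistical problem. A single-objective method may certify the weighted sum that it optimizes and say nothing about the individual costs. We therefore ask:

*Does solving the single-objective problems offline suffice to solve the constrained multi-objective problem, and at what price?*

We answer this question with matching upper and lower bounds.

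- **A universal reduction.** Scalar accuracy $\delta$ yields constrained accuracy $O(\delta^{1/3})$. The reduction sees only the scalar values reported by the solver. It needs no structure in the model, no Slater or angle condition, and no monotonicity. With inflated pessimism, only the optimal policy needs to be covered (Theorem 1).
- **Optimality.** The cube root is necessary with one linear constraint. It is an information-theoretic barrier that applies to all learners, even with trajectory data and constant concentrability (Theorem 3).
- **The number of calls.** For $D$ objectives, the best accuracy with polynomially many calls is $\delta^{1/3}+D^{1/4}\delta^{1/2}$, up to logarithms (Theorems 2 and 4).
- **The geometry.** With $m$ separately enforced constraints, the best accuracy is of order $(m\delta)^{1/3}$. A dimension-free reduction exists exactly when the dual norm has nontrivial Rademacher type (Theorems 3 and 5).

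For intuition about the exponent, consider a Pareto front of unit length that deviates from its chord by $\sigma$. A $\delta$-optimal policy can lie anywhere on an arc of length $\sqrt{\delta/\sigma}$. Mixing the two endpoints removes this ambiguity but loses $\sigma$. The two losses are equal when $\sigma=\delta^{1/3}$.

When vector evaluation is available, direct methods such as PEDI have better rates. Our results show how much can be lost without it.

### 1.1 Related works

**Offline constrained RL.** Le et al. (2019) combine fitted Q-iteration with fitted Q-evaluation. Wu et al. (2021) use uncertainty quantifiers for the transitions and for every cost, and Chen et al. (2022) obtain near-optimal tabular bounds. With general function approximation, Hong et al. (2024) evaluate the intermediate policies. Ko et al. (2025) avoid that step through a linear program, but assume that the action-value functions of all policies in their class are realizable. To our knowledge, no earlier result derives constrained guarantees from scalar guarantees in an arbitrary model class.

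**Reductions to scalar RL.** Miryoosefi et al. (2019), Yu et al. (2021) and Zahavy et al. (2021) solve convex problems through sequences of scalarizations. Their dual updates use estimated return vectors or occupancy measures. Our outer loop is the same standard Fenchel scheme. The new component is the subroutine that replaces evaluation.

**Techniques.** A convex function is differentiable wherever a paraboloid touches it from above. This classical idea (see Borwein and Preiss, 1987) underlies Algorithm 1. Our efficient version uses Gaussian smoothing (Nesterov and Spokoiny, 2017) and negative curvature of the smoothed function, as in Jin et al. (2018). The threshold $\epsilon^2/\sqrt D$ also occurs in approximately convex optimization (Risteski and Li, 2016). Hiding a parameter in a large, well-covered state space follows Foster et al. (2022) and Jia et al. (2024).

## 2 Preliminaries

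### 2.1 Constrained multi-objective MDPs

Consider an episodic model $(\mathcal S,\mathcal A,H,\mathcal P,c)$ with a fixed initial state and costs in $\mathbb R^D$. Policies may be randomized and history dependent, so mixtures are policies. Let $V^\pi$ be the expected total cost. We normalize so that $\|V^\pi\|\le1$ for all $\pi$. For costs in $[0,1]^D$, this amounts to dividing by $H\sqrt D$.

Given a convex 1-Lipschitz function $g$ on $\mathbb R^D$ and a closed convex set $\mathcal W^*$, the problem is
$$\min_\pi g(V^\pi)\quad\text{s.t.}\quad V^\pi\in\mathcal W^*.\tag{1}$$
We assume that it has a solution $\pi^*$. A policy $\pi$ is an *$\epsilon$-solution* if
$$\mathrm{SubOpt}(\pi)=g(V^\pi)-g(V^{\pi^*})\le\epsilon,\qquad \mathrm{Violation}(\pi)=\mathrm{dist}(V^\pi,\mathcal W^*)\le\epsilon .$$

The norm is Euclidean unless stated otherwise. For any other norm, preferences $\theta$ are measured in the dual norm. In bounds, $C$ and $c$ denote positive absolute constants.

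### 2.2 Scalar solvers

Fix the dataset. A *solver* maps each preference $\theta$ with $\|\theta\|\le2$ to a policy $\pi_\theta$ and a number $\widehat J(\theta)$. We write $x_\theta=V^{\pi_\theta}$. A *reduction* queries preferences, observes only the numbers $\widehat J(\theta)$, and outputs a mixture of the corresponding policies. It never observes $x_\theta$.

**Definition 1 (Accurate solver).** A solver is $\delta$-accurate if, for all $\|\theta\|\le2$,
$$\theta^\top x_\theta-\delta\le\widehat J(\theta)\le\inf_\pi\theta^\top V^\pi+\delta .$$

Under partial coverage, the error depends on the policy. The following condition covers both situations.

**Assumption 1 (Pessimism of weight $\kappa$).** There is a function $\Gamma$ from policies to $[0,\infty]$, with $(\kappa+1)\inf_\pi\Gamma(\pi)\le1$, such that for all $\|\theta\|\le2$,
$$\theta^\top x_\theta+(\kappa-1)\Gamma(\pi_\theta)\le\widehat J(\theta)\le J(\theta):=\inf_\pi\big\{\theta^\top V^\pi+(\kappa+1)\Gamma(\pi)\big\}.\tag{2}$$

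Condition (2) describes a solver that has error at most $\Gamma$ and charges the penalty $\kappa\Gamma$. The reduction knows $\kappa$ but not $\Gamma$. The case $\kappa=1$ is the usual guarantee of pessimism (Jin et al., 2021), in which $\Gamma(\pi^*)$ is the intrinsic uncertainty. Appendix A gives examples. We abbreviate $\Gamma_\theta=\Gamma(\pi_\theta)$.

## 3 Algorithm

In this section, we first show how scalar values can locate a policy in $\mathbb R^D$. We then use this subroutine in a dual iteration. Throughout, Assumption 1 holds with $\kappa\ge4$.

### 3.1 Probing a policy through scalar values

The function $J$ is concave and 1-Lipschitz on $\mathbb R^D$. The unobserved vector $x_\theta$ is an approximate supergradient of it.

**Lemma 1.** For $\|\theta\|\le2$ and every $\theta'$,
$$J(\theta')\le\widehat J(\theta)+(\theta'-\theta)^\top x_\theta+2\Gamma_\theta.\tag{3}$$
Moreover, $|\widehat J(\theta)|\le3$ and $0\le J(\theta)-\widehat J(\theta)\le2\Gamma_\theta\le20/\kappa$.

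*Proof of Lemma 1.* The definition of $J$ gives $J(\theta')\le\theta'^\top x_\theta+(\kappa+1)\Gamma_\theta$. Combining this with the left inequality of (2) proves (3). Also, (2) gives $-2\le\widehat J(\theta)\le3$ and $(\kappa-1)\Gamma_\theta\le5$. Taking $\theta'=\theta$ in (3) finishes the proof. $\square$

Near a kink of $J$, inequality (3) says little about $x_\theta$. We therefore move to nearby preferences at which it is informative.

**Definition 2 (Probe).** Let $\|\theta_0\|\le1$. An *$\alpha$-probe* at $\theta_0$ consists of a finitely supported distribution $\mu$ on $\{\|\theta\|\le2\}$ and a vector $y$ with $\|y\|\le1$, such that
$$\mathbb E_\mu\|\theta-\theta_0\|\le\alpha,\qquad \|\mathbb E_\mu x_\theta-y\|\le\alpha+\tfrac{\kappa}{8}\,\mathbb E_\mu\Gamma_\theta.\tag{4}$$

The last term is unknown to the reduction, but it will be absorbed by the penalty that the solver has already charged.

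**Algorithm 1** Probe at $\theta_0$

1. Set $\sigma=\kappa^{-1/2}$, and let $\mathcal N$ be a finite $\sigma$-net of the unit ball.
2. Choose $y\in\mathcal N$ minimizing $\Phi(y)=\widehat J(\theta_0-\sigma y)+\frac\sigma2\|y\|^2$.
3. Return the point mass at $\theta_0-\sigma y$, together with $y$.

Thus the location of the minimizer serves as the estimate of the value vector.

**Lemma 2.** Algorithm 1 returns a $9\kappa^{-1/2}$-probe.

*Proof of Lemma 2.* The proof is in Appendix B.7.1. $\square$

### 3.2 Dual iteration

Let $F$ be convex and 1-Lipschitz, and suppose that $\alpha$-probes are available.

**Algorithm 2** Dual iteration for $F$

1. Set $\theta^1=0$.
2. For $k=1,\dots,K$:
   - Obtain an $\alpha$-probe $(\mu^k,y^k)$ at $\theta^k$, and set $p^k=\mathbb E_{\mu^k}\widehat J(\theta)-(\theta^k)^\top y^k$.
   - Choose $v^k\in\arg\max_{\|v\|\le1}\{(\theta^k)^\top v-F(v)\}$.
   - Let $\theta^{k+1}$ be the projection of $\theta^k+(y^k-v^k)/(2\sqrt K)$ onto the unit ball.
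3. Return the policy $\widehat\pi$ that draws $\theta\sim\frac1K\sum_k\mu^k$ and follows $\pi_\theta$. Also return the certificate
$$B=F\Big(\frac1K\sum_ky^k\Big)+\frac1K\sum_kp^k+3\alpha .$$

To solve (1) with accuracy $\epsilon\in(0,1)$, we use a *threshold search*. For each multiple $\gamma$ of $\epsilon/2$ in $[g(0)-1,g(0)+2]$, run Algorithm 2 on
$$F_\gamma(v)=\max\{g(v)-\gamma,\ \mathrm{dist}(v,\mathcal W^*)\}.$$
Output the policy for the smallest $\gamma$ whose certificate is at most $\epsilon/2$. Abstain if there is no such $\gamma$.

## 4 Theoretical results

All results of this section are proved in Appendix B.

### 4.1 Upper bounds

**Theorem 1 (Cube-root law).** Let Assumption 1 hold with $\kappa\ge4$, and let $K\ge\kappa$. With the probes of Algorithm 1, Algorithm 2 satisfies
$$F(V^{\widehat\pi})\le\inf_\pi\big\{F(V^\pi)+(\kappa+1)\Gamma(\pi)\big\}+\frac{38}{\sqrt\kappa}.$$
If $\kappa=(152/\epsilon)^2$ and $\Gamma(\pi^*)\le c\,\epsilon^3$, the threshold search returns an $\epsilon$-solution of (1).

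**Corollary 1.** Consider any class of CMOMDPs and any data collection process. Suppose that the data yield a $\delta$-accurate solver with probability $1-\xi$. Then, with the same probability, they yield $C\delta^{1/3}$-solutions of all problems (1) simultaneously.

Algorithm 1 uses no additional data, but its number of calls is exponential in $D$. A different probe avoids this.

**Theorem 2 (Polynomially many calls).** Let Assumption 1 hold with $\kappa=C\big(\epsilon^{-2}+\epsilon^{-1}\sqrt D\log(2D/\epsilon)\big)$. There is a reduction with $\mathrm{poly}(D,1/\epsilon,\log(1/\xi))$ calls that returns an $\epsilon$-solution with probability $1-\xi$ whenever
$$\Gamma(\pi^*)\le c\min\Big\{\epsilon^3,\ \frac{\epsilon^2}{\sqrt D\log(2D/\epsilon)}\Big\}.$$

### 4.2 Lower bounds

The next theorem applies to arbitrary learners, including those that know the model class and output policies that the solver never returned.

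**Theorem 3 (The cube root is necessary).**

(i) Let $m\ge1$ and $\delta\in(0,1)$, and use the maximum norm. There are $m+1$ CMOMDPs, with a common linear objective and $m$ linear constraints, for which one and the same solver is $\delta$-accurate. Any random choice of a policy fails, in one of these models, to be a $c\min\{1,(m\delta)^{1/3}\}$-solution with probability at least $1/4$. For $m=1$, this also holds in the Euclidean norm.

(ii) For every $N\ge2$, there is a class of CMOMDPs with a linear objective, one linear constraint and horizon $O(\log N)$ that has the following properties.

- Under the uniform behavior policy, every policy has concentrability at most $64$. That is, its state-action distributions have density at most $64$ relative to those of the data.
- For every $n$ and $\xi$, $n$ independent trajectories yield a $4\sqrt{\log(1/\xi)/n}$-accurate solver with probability $1-\xi$.
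- Every learner given $N$ trajectories fails, in some model, to return a $cN^{-1/6}/\log N$-solution with probability at least $1/4$.

These instances satisfy Slater's condition. Hence one well-posed constraint can raise the sample complexity from $\epsilon^{-2}$ to $\epsilon^{-6}$, up to logarithms. By Corollary 1, no convex constraints can raise it further.

The dependence on $D$ in Theorem 2 is also necessary.

**Theorem 4 (Calls).** Let $D\ge2$ and $\delta\in(0,1)$. For every reduction making at most $Q$ calls, there are a CMOMDP and a $\delta$-accurate solver such that, with probability at least $1/4$,
$$\max\{\mathrm{SubOpt}(\widehat\pi),\mathrm{Violation}(\widehat\pi)\}\ge c\min\Big\{1,\ \delta^{1/2}\Big(\frac{D}{\log 8Q}\Big)^{1/4}\Big\}.$$

Finally, some inflation of the penalty is indispensable.

**Proposition 1 (Ordinary pessimism is insufficient).** There are two CMOMDPs with one constraint and a common solver that satisfies Assumption 1 in each, with $\kappa=1$ and $\Gamma(\pi^*)=0$. No policy is a $1/10$-solution in both.

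### 4.3 Other norms

Let the values lie in a finite-dimensional subspace, of arbitrary dimension, of a Banach space $X$. Consider the following type condition, where $q\in[2,\infty)$ and the $\zeta_j$ are independent uniform signs:
$$\mathbb E\Big\|\sum_{j=1}^m\zeta_ju_j\Big\|\le T\,m^{1-1/q}\quad\text{for all $m$ and all $u_j$ in the unit ball of $X^*$}.\tag{5}$$

**Theorem 5 (Characterization).**

(i) Suppose that (5) holds, and that Assumption 1 holds with $\kappa=C_q(T/\epsilon)^q$. Then some reduction returns an $\epsilon$-solution whenever $\Gamma(\pi^*)\le c_q\epsilon^{q+1}/T^q$. The constants depend only on $q$.

(ii) Suppose that (5) fails for all finite $q$ and $T$. Then, for every $\delta>0$, every reduction fails with probability at least $1/4$ to return a $1/10$-solution on some instance with a $\delta$-accurate solver.

For the maximum norm on $\mathbb R^D$, (5) holds with $q=2$ and $T=\sqrt D$. The resulting accuracy $(D\delta)^{1/3}$ matches Theorem 3(i). For the $\ell_1$ norm, it holds with $q=2$ and $T=\sqrt{2\log 2D}$, which gives accuracy $(\delta\log 2D)^{1/3}$.

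## 5 Conclusion

Scalar solvers that report their values suffice for offline constrained multi-objective RL, and the worst-case price is a cube root of their error. The reduction takes the target accuracy as an input, and under partial coverage it needs control of the weight of pessimism. We have not determined the best rate when that weight is a fixed constant larger than one.

## References

Borwein, J. and Preiss, D. (1987). A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*.

Chen, F., Zhang, J. and Wen, Z. (2022). A near-optimal primal-dual method for off-policy learning in CMDP. arXiv:2207.06147.

Chen, J. and Jiang, N. (2019). Information-theoretic considerations in batch reinforcement learning. *ICML*.

Foster, D., Krishnamurthy, A., Simchi-Levi, D. and Xu, Y. (2022). Offline reinforcement learning: Fundamental barriers for value function approximation. *COLT*.

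Hong, K., Li, Y. and Tewari, A. (2024). A primal-dual-critic algorithm for offline constrained reinforcement learning. *AISTATS*.

Jia, Z., Rakhlin, A., Sekhari, A. and Wei, C.-Y. (2024). Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Jin, C., Liu, L., Ge, R. and Jordan, M. (2018). On the local minima of the empirical risk. *NeurIPS*.

Jin, Y., Yang, Z. and Wang, Z. (2021). Is pessimism provably efficient for offline RL? *ICML*.

Ko, S., Tewari, A. and Hong, K. (2025). Offline constrained reinforcement learning under partial data coverage. arXiv:2505.17506.

Le, H., Voloshin, C. and Yue, Y. (2019). Batch policy learning under constraints. *ICML*.

Miryoosefi, S., Brantley, K., Daumé III, H., Dudík, M. and Schapire, R. (2019). Reinforcement learning with convex constraints. *NeurIPS*.

Nesterov, Y. and Spokoiny, V. (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*

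Pisier, G. (1973). Sur les espaces de Banach qui ne contiennent pas uniformément de $\ell^1_n$. *C. R. Acad. Sci. Paris*.

Risteski, A. and Li, Y. (2016). Algorithms and matching lower bounds for approximately-convex optimization. *NeurIPS*.

Wu, R., Zhang, Y., Yang, Z. and Wang, Z. (2021). Offline constrained multi-objective reinforcement learning via pessimistic dual value iteration. *NeurIPS*.

Xie, T. and Jiang, N. (2021). Batch value-function approximation with only realizability. *ICML*.

Yu, T., Tian, Y., Zhang, J. and Sra, S. (2021). Provably efficient algorithms for multi-objective competitive RL. *ICML*.

Zahavy, T., O'Donoghue, B., Desjardins, G. and Singh, S. (2021). Reward is enough for convex MDPs. *NeurIPS*.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## A Solvers that satisfy Assumption 1

### A.1 Uniformly accurate solvers

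Adding $\kappa\delta$ to the values of a $\delta$-accurate solver gives (2) with $\Gamma\equiv\delta$. Thus Assumption 1 holds whenever $(\kappa+1)\delta\le1$. If the solver optimizes only within a class of covered policies, the same is true for $\kappa>1$ with $\Gamma=\infty$ outside that class.

Examples are methods that approximate the optimal action-value function, such as those analyzed by Chen and Jiang (2019) and Xie and Jiang (2021). Their assumptions concern the optimality operator or the optimal value function. They do not concern the individual costs of the learned policy.

### A.2 Pessimistic value iteration

Suppose that each step has cost of norm at most $1/H$. Add an action "stop" that ends the episode at zero cost. Let $\mathbb B_h^\theta$ be the Bellman operator for the cost $\theta^\top c_h$, and let $\widehat{\mathbb B}_h^\theta$ be an estimate of it. Starting from $\widehat V_{H+1}=0$, define
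$$\widehat Q_h=\widehat{\mathbb B}_h^\theta\widehat V_{h+1}+\kappa\Gamma_h,\qquad \widehat Q_h(s,\mathrm{stop})=2,\qquad \widehat V_h(s)=\min_a\widehat Q_h(s,a).$$
Here $\Gamma_h$ is a scalar uncertainty quantifier in the sense of Jin et al. (2021), common to all $\theta$. This means that $|(\widehat{\mathbb B}_h^\theta-\mathbb B_h^\theta)\widehat V_{h+1}|\le\Gamma_h$. The stop action keeps the iterates in $[-2,2]$ for every $\kappa\ge1$.

Put $\Gamma_h(s,\mathrm{stop})=2/\kappa$. For every action,
$$(\kappa-1)\Gamma_h\le\widehat Q_h-\mathbb B^\theta_h\widehat V_{h+1}\le(\kappa+1)\Gamma_h .$$
Telescope the left inequality along the greedy policy and the right inequality along any policy. This gives (2), where $\widehat J$ is $\widehat V_1$ at the initial state and $\Gamma(\pi)=\sum_h\mathbb E_\pi\Gamma_h(s_h,a_h)$.

The stop action need not exist at deployment. Replacing it by any continuation moves $V^{\widehat\pi}$ by at most the stopping probability. That probability is at most the term $\kappa\widehat\Gamma/2$ in Lemma 3 below, so the certificate remains valid.

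### A.3 Guarantees for one preference at a time

Suppose that (2) holds on an $r$-net of preferences. Answer each query at the nearest net point and add $\kappa r$ to the value. Then (2) holds everywhere with $\Gamma+r$ in place of $\Gamma$. A guarantee for each fixed preference therefore suffices after a union bound over $(C/r)^D$ preferences. This step may introduce a factor of $D$ into the sample complexity of the solver.

## B Proofs for Section 4

### B.1 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* The following lemma applies to every kind of probe. Write $\Gamma^k=\mathbb E_{\mu^k}\Gamma_\theta$ and $\widehat\Gamma=\frac1K\sum_k\Gamma^k$.

**Lemma 3 (Certificate).** For every policy $\pi$, Algorithm 2 satisfies
$$F(V^{\widehat\pi})+\tfrac\kappa2\widehat\Gamma\ \le\ B\ \le\ F(V^\pi)+(\kappa+1)\Gamma(\pi)+4\alpha+2/\sqrt K .$$

*Proof of Lemma 3.* The proof is in Appendix B.7.2. $\square$

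Lemmas 2 and 3 give the first claim. For the second, suppose that
$$(\kappa+1)\Gamma(\pi^*)+4\alpha+2/\sqrt K\le\epsilon/2.\tag{6}$$
Let $\gamma^*$ be the smallest grid point that is at least $g(V^{\pi^*})$. Then $F_{\gamma^*}(V^{\pi^*})=0$, so the certificate for $\gamma^*$ is at most $\epsilon/2$. The selected threshold therefore satisfies $\gamma\le g(V^{\pi^*})+\epsilon/2$. Its policy satisfies $F_\gamma(V^{\widehat\pi})\le\epsilon/2$, and hence is an $\epsilon$-solution. The stated parameters satisfy (6). $\square$

*Proof of Corollary 1.* Apply Appendix A.1 and Theorem 1 with $\epsilon=(\delta/c)^{1/3}$. If this number is at least one, the claim is trivial because every policy is a 2-solution. The event that the solver is accurate does not depend on $g$ or $\mathcal W^*$. $\square$

### B.2 Proof of Theorem 2

*Proof of Theorem 2.* We replace Algorithm 1 by the following probe.

**Lemma 4 (Efficient probe).** With probability $1-\xi$, one can compute a $C(\kappa^{-1/2}+\kappa^{-1}\sqrt D\log\kappa)$-probe using $\mathrm{poly}(D,\kappa,\log(1/\xi))$ calls.

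*Proof of Lemma 4.* The proof is in Appendix B.7.3. $\square$

Take $K=\lceil C/\epsilon^2\rceil$. The hypotheses then imply (6). A union bound over the $O(K/\epsilon)$ probes completes the proof. $\square$

### B.3 Proof of Theorem 3

*Proof of Theorem 3.* We work with unnormalized costs and rescale at the end.

**The basic pair.** Fix $0<\epsilon\le1/10$. For $z\in\{0,1\}$, let
$$q_z(s)=s-z\epsilon s(1-s),$$
which is an increasing bijection of $[0,1]$. In model $z$, a context $s$ is drawn uniformly from $[0,1]$. Action 1 costs $\big((1+\epsilon q_z(s))q_z'(s),\,0\big)$, and action 0 costs $\big(0,\,q_z'(s)\big)$. The task is to minimize $V^1$ subject to $V^2\le1/2$.

A *rule* $p(s)$ gives the probability of action 1. Denote its value by $V_z(p)$, and put $Y=\int pq_z'$. The substitution $q=q_z(s)$ gives
$$V_z^2(p)=1-Y,\qquad V_z^1(p)\ge Y+\epsilon Y^2/2,\tag{7}$$
with equality for rules of the form $\mathbf 1\{s\le r\}$. Hence the optimal value is $v^*=1/2+\epsilon/8$ in both models.

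**Lemma 5.** (a) For each $\theta$, the two models have the same optimal scalar value. The greedy rule of model 0 has regret at most $|\theta_1|\epsilon^3/16$ in model 1.

(b) If $p$ is an $\epsilon/100$-solution in model 0, then $V_1^2(p)\ge1/2+\epsilon/10$.

*Proof of Lemma 5.* The proof is in Appendix B.7.4. $\square$

**Part (i).** Run $m$ independent copies of the basic problem in parallel. The objective is the average of their first costs. Constraint $i$ requires the second cost of copy $i$ to be at most $1/2$. In $\mathcal M_0$, all copies have $z=0$. In $\mathcal M_i$, only copy $i$ has $z=1$.

The solver answers exactly for $\mathcal M_0$. Each copy carries weight $1/m$ in the objective, so Lemma 5(a) shows that this solver is $\epsilon^3/(8m)$-accurate in every model. Choose $\epsilon=\min\{1/10,(m\delta)^{1/3}\}$ and $\eta=\epsilon/400$.

Suppose that a policy with marginal rules $p_1,\dots,p_m$ is an $\eta$-solution in $\mathcal M_0$. By (7), each $V_0^1(p_i)$ is at least $v^*-2\eta$. Their average is at most $v^*+\eta$. By Markov's inequality, at least half of them are at most $v^*+4\eta$. For each such $i$, Lemma 5(b) shows that the policy violates constraint $i$ in $\mathcal M_i$ by at least $\epsilon/10$.

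Give $\mathcal M_0$ prior probability $1/2$ and spread the remainder uniformly. Every policy then fails with prior probability at least $1/4$. Halving the costs normalizes the values and proves (i).

**Part (ii): construction.** Set
$$\epsilon=N^{-1/6}/10,\qquad L=\lceil\log_2(2N)\rceil,\qquad H=L+3,\qquad M=8(L+1)N^2 .$$
A model is specified by $z\in\{0,1\}$ and maps $\phi_1,\dots,\phi_{L+1}:[M]\to\{0,1\}$.

The initial state has four actions. Three are exits, which end the episode with costs $(0,H)$, $(H,0)$ and $(H,H)$. The fourth is free and leads to a uniform context $s$. There the agent chooses $a\in\{0,1\}$, and the payment is postponed.

The agent then crosses $L+1$ layers. A state in layer $j$ is a tuple $(s,a,u,b)$ with $u\in[M]$ and $b\in\{0,1\}$. Its *type* is $b\oplus\phi_j(u)$. In each layer, $u$ is drawn afresh and uniformly, and $b$ is determined by the type. The type in the first layer is $z$.

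Each of the first $L$ layers offers two actions. "Keep" is free and preserves the type. "Reset" costs $(1,1)$ and redraws the type uniformly. In the last layer, the agent pays the cost of $(s,a)$ in the basic model indexed by the current type.

**Coverage.** Under the uniform policy, each type has conditional probability at least $1/4$ in every layer after the first. The initial action, the action $a$, the type and the current action contribute density ratios of at most $4$, $2$, $4$ and $2$. Their product is $64$.

**The scalar problems.** All values lie in $[0,H]^2$. If $\theta$ has a negative coordinate, a known exit is therefore optimal. A reset adds one to each cost and changes each coordinate of the final payment by less than one. Hence a policy that does not exit and uses the rule $p$ has value at least $V_z(p)$ in each coordinate. Every exit is dominated by a constant rule. So, for $\theta\ge0$, the problem reduces to the basic pair.

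By Lemma 5(a), an $N^{-1/2}$-accurate solver exists without data. A trajectory with no exit and no reset reveals $z$ almost surely, after which the solver can be exact. Such a trajectory has probability $2^{-L}/4\ge1/(16N)$. If $n\ge16N\log(1/\xi)$, one is observed with probability $1-\xi$. Otherwise, $N^{-1/2}\le4\sqrt{\log(1/\xi)/n}$.

**The constrained problem.** Let $\ell(v)=v^1+(1+\epsilon/2)v^2$ and $\ell^*=\ell(v^*,1/2)$. By (7), $\ell(V_z(p))\ge\ell^*$ for every rule. Every exit has $\ell\ge\ell^*+1$. In particular, the optimal value is still $v^*$.

Consider an $\eta$-solution $\pi$ that exits with probability $\omega$ and otherwise uses the rule $p$. Then
$$\ell^*+\omega\le\ell(V^\pi)\le\ell^*+3\eta,\qquad V_z(p)\le V^\pi+2\omega(1,1).$$
So $p$ is a $7\eta$-solution of basic model $z$. For $\eta=\epsilon/700$, Lemma 5(b) shows that $p$ determines $z$.

Now draw $z$ and the maps $\phi_j$ uniformly. Let $\mathcal E$ be the event that no index $u$ repeats within a layer of the data, and that every trajectory exits or resets. This event is independent of $z$ and the maps, and
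$$\Pr(\mathcal E^c)\le(L+1)N^2/M+N2^{-L}/4\le1/4 .$$
On $\mathcal E$, the observed bits $b$ are independent and uniform given all contexts, actions, indices and types. The final payments depend only on the contexts, the actions and the redrawn types. Thus the law of the data given $\mathcal E$ does not depend on $z$, and every test for $z$ errs with probability at least $3/8$. Dividing the costs by $2H$ proves (ii). $\square$

### B.4 Proof of Theorem 4

*Proof of Theorem 4.* Write $\mathbb R^D=\mathbb R\times\mathbb R^{D-1}$ and $\theta=(\theta_1,\lambda)$. Set
$$r=\sqrt{2\log(8Q)/(D-1)},\qquad \epsilon=\min\big\{1/4,\sqrt{\delta/(8r)}\big\}.$$
Draw a uniform unit vector $u\in\mathbb R^{D-1}$. Consider a one-step problem with an action of cost $(0,0)$, a decoy of cost $(0,\epsilon u)$, and rim actions of cost $(\epsilon,z)$ for all $\|z\|=1/2$. The task is to minimize the first coordinate subject to the others being zero. Its optimal value is zero.

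The default answer of the solver is the number $J_0(\theta)=\min\{0,\theta_1\epsilon-\|\lambda\|/2\}$. The accompanying policy is a best rim action if $J_0<0$, and the decoy otherwise. Whenever this answer violates Definition 1, the solver answers exactly instead.

If $\|\lambda\|>8\epsilon$, then $J_0(\theta)<-\|\lambda\|/4\le\epsilon\lambda^\top u$, so the default is exact. If $\|\lambda\|\le8\epsilon$, the default is $\delta$-accurate provided that $|\lambda^\top u|\le r\|\lambda\|$.

Run the reduction on default answers. Its queries and output weights are then independent of $u$. By concentration on the sphere, the true run agrees with this run except with probability $2Qe^{-(D-1)r^2/2}=1/4$.

If the default run puts weight $w$ on the decoy, its value is $((1-w)\epsilon,\ \bar z+w\epsilon u)$, where $\bar z$ is independent of $u$. With probability at least $1/2$, we have $\bar z^\top u\ge0$. The suboptimality is then $(1-w)\epsilon$, and the violation is at least $w\epsilon$. So one of them is at least $\epsilon/2$ in the true run with probability at least $1/4$. $\square$

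### B.5 Proof of Proposition 1

*Proof of Proposition 1.* Use four actions with costs of the form $(y,1-y)$. Their values of $y$ are $(\frac12,\frac34,\frac14,1)$ in one model and $(\frac14,\frac12,0,\frac34)$ in the other. The task is to minimize $V^1$ subject to $V^2\le1/2$. Let $\Gamma(\pi)$ be the probability that $\pi$ avoids the action with $y=1/2$. That action is optimal and has $\Gamma=0$.

Put $b=(\frac12,\frac12)$. The solver reports $\theta^\top b$. It returns the third action if $\theta_1\ge\theta_2$ and the fourth otherwise. In both models,
$$\theta^\top x_\theta\le\theta^\top b\le\theta^\top V^\pi+2\Gamma(\pi)\quad\text{for all }\pi,$$
which is (2) with $\kappa=1$. A $1/10$-solution must satisfy $|V^1-1/2|\le1/10$. However, the first cost of every policy differs by $1/4$ between the models. $\square$

### B.6 Proof of Theorem 5

*Proof of Theorem 5.* **Part (i).** By the Hahn–Banach theorem, (5) passes to the dual of the subspace that contains the values. Lemma 1 holds for any norm. So does Lemma 3, with $2/\sqrt K$ replaced by the average regret of projected subgradient ascent on the dual unit ball. That regret tends to zero as $K$ grows. By (6), it suffices to construct a $C_qT\kappa^{-1/q}$-probe.

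Take $\kappa\ge128$, and set $t=64/\kappa$ and $a=Tt^{1/q}$. Choose a finite subset $U$ of the dual unit ball with $\max_{u\in U}|u^\top v|\ge\|v\|/2$ for all $v$.

We build a random preference $\theta=\theta_0+Z$, starting from $Z=0$. Let $I=\mathbf 1\{\|Z\|\le1/2\}$. As long as some $u\in U$ satisfies
$$\mathbb E\Big[I\Big(\widehat J(\theta)-\tfrac12\widehat J(\theta+tu)-\tfrac12\widehat J(\theta-tu)\Big)\Big]>ta,\tag{8}$$
replace $Z$ by $Z+I\zeta tu$, where $\zeta$ is a fresh sign. All queries have norm at most 2.

The chosen directions are deterministic, so $Z$ is a stopped Rademacher sum. After $m\ge1$ steps, optional stopping and (5) give $\mathbb E\|Z\|\le Ttm^{1-1/q}$. Each step lowers $\mathbb E\widehat J(\theta)$ by more than $ta$. By Lemma 1, the total decrease is at most $\mathbb E\|Z\|+20/\kappa$. Since $T\ge1$, we get $ma\le2Tm^{1-1/q}$. The procedure therefore stops, and at termination $\mathbb E\|Z\|\le2^{q-1}a$.

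Put $x'=\mathbb E[Ix_\theta]$ and $d_u=\mathbb E[I(\widehat J(\theta+tu)-\widehat J(\theta-tu))]/(2t)$. Apply (3) at $\theta'=\theta\pm tu$, and use $\widehat J\le J$ and the failure of (8). This gives
$$|u^\top x'-d_u|\le a+2\,\mathbb E\Gamma_\theta/t\qquad(u\in U).$$
Let $y$ minimize $\max_u|u^\top y-d_u|$ over the unit ball. Then $\|y-x'\|\le4a+\frac\kappa8\mathbb E\Gamma_\theta$. Moreover,
$$\|\mathbb Ex_\theta-x'\|\le\Pr(I=0)\le2\,\mathbb E\|Z\|.$$
Thus $y$ and the law of $\theta$ form a $(4+2^q)a$-probe.

**Part (ii).** We use the following theorem of Pisier (1973). If a Banach space has no Rademacher type greater than one, then for every $n$ it contains unit vectors $u_1,\dots,u_n$ with $\|\sum_ia_iu_i\|\ge\frac34\sum_i|a_i|$ for all real $a_i$. Any nontrivial type implies (5), so the theorem applies to $X^*$.

By separation, for each $\omega\in\{\pm1\}^n$ there is a vector $v_\omega$ in the unit ball of $X$ with $u_i(v_\omega)=\omega_i/2$ for all $i$. Obtain $\omega'$ by flipping each bit of $\omega$ independently with probability $1/4$, and put $\tilde v_\omega=\mathbb Ev_{\omega'}$. Then $u_i(\tilde v_\omega)=\omega_i/4$. Take the vectors $\tilde v_\omega$ as the costs of a one-step problem. Let $g=0$, and let the target set consist of their average.

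Fix $\theta$, and let $\omega$ minimize $\theta^\top\tilde v_\omega$. Flipping bit $i$ changes this value by
$$\Delta_i=\mathbb E\big[(\Lambda_i-1)\,\theta^\top v_{\omega'}\big],$$
where $\Lambda_i=3$ if $\omega_i'\ne\omega_i$ and $\Lambda_i=1/3$ otherwise. The variables $\Lambda_i-1$ are independent and centered, with variance $4/3$. Bessel's inequality gives $\sum_i\Delta_i^2\le6$. Call $i$ *free* for $\theta$ if $|\Delta_i|\le\delta$. For $n\ge24/\delta^2$, at least three quarters of the indices are free.

Define $2n$ solvers indexed by $(i,\pm)$. Each reports the exact minimum. It returns $\omega$, with bit $i$ set to the indicated sign if $i$ is free. All these solvers are $\delta$-accurate and report the same numbers. For fixed internal randomness, the reduction therefore outputs the same weights on the same queries for all of them.

For at least half of the indices $i$, the queries at which $i$ is free have total weight at least $1/2$. For such an index, the outputs under $(i,+)$ and $(i,-)$ differ by at least $1/4$ in the functional $u_i$. One of them is at distance at least $1/8$ from the target. So the reduction fails for a quarter of the solvers, and averaging over its randomness proves the claim. $\square$

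### B.7 Supporting lemmas and proofs

#### B.7.1 Proof of Lemma 2

Let $\theta=\theta_0-\sigma y$, so that $\|\theta-\theta_0\|\le\sigma$. Choose $y'\in\mathcal N$ within distance $\sigma$ of $x_\theta$. Minimality of $y$ and (3) give
$$0\le\Phi(y')-\Phi(y)\le2\Gamma_\theta+\sigma(y-y')^\top x_\theta+\tfrac\sigma2\big(\|y'\|^2-\|y\|^2\big).$$
The right side equals $2\Gamma_\theta+\frac\sigma2\big(\|y'-x_\theta\|^2-\|y-x_\theta\|^2\big)$. Therefore
$$\|y-x_\theta\|\le\sigma+2\sqrt{\Gamma_\theta/\sigma}\le\sigma+\frac{8}{\kappa\sigma}+\frac\kappa8\Gamma_\theta=9\sigma+\frac\kappa8\Gamma_\theta.\qquad\square$$

#### B.7.2 Proof of Lemma 3

Let $r^k=\|\mathbb E_{\mu^k}x_\theta-y^k\|$. By (2) and the first part of (4),
$$p^k\ge-r^k-\alpha+(\kappa-1)\Gamma^k .$$
The second part of (4) gives $2r^k\le2\alpha+\kappa\Gamma^k/4$. Since $\kappa\ge4$, we obtain
$$p^k+3\alpha\ge r^k+\kappa\Gamma^k/2.$$
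Averaging and using that $F$ is 1-Lipschitz proves the left inequality.

For the right inequality, put $F^*(\theta)=\max_{\|v\|\le1}\{\theta^\top v-F(v)\}$. On the unit ball, $F(v)=\max_{\|\theta\|\le1}\{\theta^\top v-F^*(\theta)\}$. Algorithm 2 performs projected subgradient ascent on the concave functions $\theta^\top y^k-F^*(\theta)$, with subgradients of norm at most 2. Its regret is at most $2\sqrt K$ (Zinkevich, 2003). Hence
$$B\le\frac1K\sum_k\big(\mathbb E_{\mu^k}\widehat J(\theta)-F^*(\theta^k)\big)+3\alpha+\frac2{\sqrt K}.$$
Finally,
$$\mathbb E_{\mu^k}\widehat J(\theta)\le J(\theta^k)+\alpha\le(\theta^k)^\top V^\pi+(\kappa+1)\Gamma(\pi)+\alpha,$$
and $(\theta^k)^\top V^\pi-F^*(\theta^k)\le F(V^\pi)$. $\square$

#### B.7.3 Proof of Lemma 4

Set
$$t=64/\kappa,\qquad L=8\log\kappa,\qquad \sigma=\kappa^{-1/2}+Lt\sqrt D,\qquad s=\sigma/\sqrt D .$$
Then $s\ge Lt$, $\kappa s\ge1$ and $1/\kappa\le\sigma^2$. We may assume that $\sigma$ is below a small absolute constant. Otherwise, the point mass at $\theta_0$ with $y=0$ is a $C\sigma$-probe.

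Any query of norm greater than 2 is answered by calling the solver at $0$. For a standard Gaussian vector $G$, define
$$f(w)=\mathbb E\widehat J(w+sG),\qquad f_0(w)=\mathbb EJ(w+sG).$$
We have $\nabla f=\mathbb E[\widehat J\,G]/s$ and $\nabla^2f=\mathbb E[\widehat J\,(GG^\top-I)]/s^2$. Since $|\widehat J|\le3$, sampling estimates $f$, $\nabla f$ and $\nabla^2f$ to inverse-polynomial accuracy with polynomially many calls. Third derivatives of $f$ along unit directions are bounded by $C/s^3$.

**Step 1: comparing $f$ with $f_0$.** Let $\|w\|\le3/2$, $\theta=w+sG$ and $\bar\Gamma=\mathbb E\Gamma_\theta$. The event $\mathcal B=\{s\|G\|>1/2\}$ has probability at most $e^{-1/(32s^2)}\le Cs^8$. Outside it, Lemma 1 gives $|J-\widehat J|\le2\Gamma_\theta\le20/\kappa$. On it, $|J-\widehat J|\le4+\|\theta\|$.

Fix a unit vector $u$, and split the expectations according to whether $(u^\top G)^2\le L$. The tail satisfies $\mathbb E[(u^\top G)^2;\,(u^\top G)^2>L]\le C/\kappa$. Using Hölder's inequality on $\mathcal B$, we obtain at $w$
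$$|f-f_0|\le C\sigma^2,\qquad |u^\top\nabla(f-f_0)|\le\frac{2L\bar\Gamma}{s}+C\sigma,\qquad |u^\top\nabla^2(f-f_0)u|\le\frac{2L\bar\Gamma}{s^2}+C.\tag{9}$$

**Step 2: finding a point of small curvature.** Let $\Psi(w)=f(w)+\|w-\theta_0\|^2/(2\sigma)$, and start from $w=\theta_0$. Estimate $\nabla^2f(w)$ within $1/(2\sigma)$ in operator norm. Stop if no estimated eigenvalue is below $-5/(2\sigma)$. In that case,
$$\nabla^2f(w)\succeq-(3/\sigma)I.\tag{10}$$

Otherwise, the corresponding unit eigenvector satisfies $u^\top\nabla^2\Psi(w)u\le-1/\sigma$. With $\eta=cs^3$, Taylor's theorem shows that the average of $\Psi(w\pm\eta u)$ is at most $\Psi(w)-\eta^2/(4\sigma)$. Estimate both values within $\eta^2/(16\sigma)$, move to the smaller one, and repeat. Each move lowers $\Psi$ by at least $\eta^2/(8\sigma)$.

Suppose that $\|w\|\le3/2$ and $\Psi(w)\le\Psi(\theta_0)$. Since $f_0$ is 1-Lipschitz, (9) gives $\|w-\theta_0\|\le C\sigma$ and $\Psi(w)\ge\Psi(\theta_0)-C\sigma$. By induction, all iterates stay in this region. The procedure therefore reaches (10) after polynomially many moves.

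**Step 3: identifying the value vector.** At the final point $w$, fix a unit vector $u$ and let $\varphi(r)=f_0(w+ru)$. This function is the convolution of a concave 1-Lipschitz function with the $N(0,s^2)$ density $n_s$. Hence
$$-\varphi''(r)=\int n_s(z-r)\,\nu(dz)$$
for a positive measure $\nu$ of mass at most 2.

Let $0\le r\le t$. For $z\le Ls$, we have $n_s(z-r)\le e^{Lt/s}n_s(z)\le3n_s(z)$. For $z>Ls$, we have $n_s(z-r)\le1/(\kappa s)\le1$. Thus $-\varphi''(r)\le3|\varphi''(0)|+2$, and
$$\frac{\varphi(t)-\varphi(0)}t\ge u^\top\nabla f_0(w)-\frac t2\big(3|\varphi''(0)|+2\big).$$
On the other hand, apply (3) outside $\mathcal B$ and the Lipschitz bound on $\mathcal B$. This gives
$$\frac{\varphi(t)-\varphi(0)}t\le u^\top\mathbb Ex_\theta+\frac{2\bar\Gamma}t+2\Pr(\mathcal B).$$
By concavity, (9) and (10), we have $|\varphi''(0)|\le3/\sigma+2L\bar\Gamma/s^2+C$. Combine these bounds with the gradient estimate in (9), use $t/\sigma\le64\sigma$, and maximize over $u$:
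$$\|\nabla f(w)-\mathbb Ex_\theta\|\le C\sigma+\Big(\frac{2L}s+\frac{3tL}{s^2}+\frac2t\Big)\bar\Gamma\le C\sigma+\frac\kappa8\bar\Gamma .$$

**Step 4: sampling.** Estimate $\nabla f(w)$ within $\sigma$, and let $y$ be the projection of this estimate onto the unit ball. Let $\mu$ be the empirical distribution of fresh queries $w+sG$, with queries outside the ball of radius 2 replaced by $0$.

For these queries, $x_\theta$, $\kappa\Gamma_\theta$ and $\|\theta-\theta_0\|$ are bounded by constants, and $\mathbb E\|\theta-\theta_0\|\le C\sigma$. By Hoeffding's inequality, polynomially many samples put their empirical means within $\sigma$ of their expectations. Hence $(\mu,y)$ is a $C\sigma$-probe. A union bound over all estimates finishes the proof. $\square$

#### B.7.4 Proof of Lemma 5

(a) After the substitution $q=q_z(s)$, the optimal scalar value in either model is
$$\int_0^1\min\{\theta_1(1+\epsilon q),\theta_2\}\,dq .$$
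If $\theta_1=0$, the greedy rules coincide. Otherwise, let $r$ solve $\theta_1(1+\epsilon r)=\theta_2$. The greedy rules differ only where $r$ lies between $s$ and $q_1(s)$, and there $|q_1(s)-r|\le\epsilon/4$. The regret is therefore at most
$$\int_{|q-r|\le\epsilon/4}|\theta_1|\,\epsilon\,|q-r|\,dq=|\theta_1|\epsilon^3/16 .$$

(b) Put $\eta=\epsilon/100$ and $Y=\int p$. By (7), $|Y-1/2|\le\eta$. Since $V_0^1(p)=Y+\epsilon\int sp\le v^*+\eta$, we have $\int sp\le1/8+2\eta/\epsilon$. Consequently,
$$\int(1-2s)p\ \ge\ \tfrac14-\eta-\tfrac{4\eta}{\epsilon}\ \ge\ \tfrac15 .$$
It follows that
$$V_1^2(p)=1-Y+\epsilon\int(1-2s)p\ \ge\ \tfrac12-\eta+\tfrac\epsilon5\ \ge\ \tfrac12+\tfrac\epsilon{10}.\qquad\square$$
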